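# The exact worst-case Joint Error Rate of aggregated Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoff inference is randomized, so several draws are usually pooled. The KOPI method of Blain, Thirion, Grisel and Neuvial (2023) aims to bound the False Discovery Proportion (FDP) of all sets of variables at once, by controlling the Joint Error Rate (JER) of the pooled statistics. Its calibration treats the draws as independent, and we show that its guarantee fails even for ordinary Gaussian Knockoffs. We prove a JER bound that holds for every aggregation scheme, under any dependence between draws. For monotone quasi-convex schemes, which include the usual means and quantiles, this bound equals the worst-case JER over all model-X experiments and numbers of draws. It therefore characterizes the valid thresholds. It can be calibrated with no Monte-Carlo error term, and it allows the number of draws to be chosen post hoc. We also give explicit thresholds that are valid for all such schemes at once and first-order optimal for the usual ones.

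## 1 Introduction

A scientist who reports a list of genes or brain regions wants to know how many of its entries are false. Model-X Knockoffs (Barber and Candès, 2015; Candès et al., 2018) address this by comparing each variable with a synthetic control. The controls are random, so the list changes between runs. The usual guarantee also concerns only the expectation of the FDP.

Blain et al. (2023) proposed to treat both issues by aggregating $D$ draws and calibrating thresholds on $B$ simulated null samples. Their main result, Theorem 3, states that the JER is then at most $\alpha+O_P(B^{-1/2})$ for any aggregation scheme. However, real draws share the same data, whereas the simulated draws are independent. The theorem is false as stated: at any nominal level, the JER can exceed $1/2$ (Proposition 1).

In this work we replace it with an optimal statement. After a refresher, we prove the following.

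- An explicit quantity $J_f(\mathbf t)$ bounds the JER of any scheme $f$ and thresholds $\mathbf t$. For monotone quasi-convex $f$, the thresholds are valid in every Knockoff experiment and for every $D$ **if and only if** $J_f(\mathbf t)\le\alpha$ (Theorem 1).
- Calibration achieves level $\alpha$ for every finite $B$ (Theorem 2).
- One linear program gives an FDP bound that is valid over all sets, all $D$ and all these schemes simultaneously. It is within an absolute constant of every valid threshold bound for such a scheme (Theorem 3).
- The optimal $k$-th threshold is asymptotic to $k/(2p)$, $k/(ep)$, $k/(p\log k)$ and $\gamma k/p$ for the arithmetic mean, geometric mean, harmonic mean and $\gamma$-quantile, respectively (Theorem 4).

## 2 Related work

For a single draw, Janson and Su (2016) control the $k$-FWER. Simultaneous FDP bounds were obtained by Katsevich and Ramdas (2020) and refined by Li et al. (2024) and Meah et al. (2024). A majority vote over such bounds remains valid at twice the level (Gasparin and Ramdas, 2024), but it does not pool the evidence for each variable.

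For aggregated draws, Nguyen et al. (2020), Ren and Barber (2024) and Ramdas (2026) control expected error proportions. Besides KOPI, the closest result is Corollary 1 of Ren, Wei and Candès (2023). It bounds the $k$-FWER of selection frequencies by the expectation of a convex function of a negative binomial variable, for one $k$ and one threshold. Our upper bound extends this convexity idea to whole threshold families and arbitrary schemes, and we prove a matching converse. Section 5.2 sharpens their bound in its own setting.

Several tools are borrowed. Duality for merging dependent $p$-values appears in Vovk and Wang (2020) and Vovk et al. (2022), and the constants of Theorem 4 are the analogues of the merging constants found there. Uniformity in $D$ uses the exchangeable Markov inequality (see Ramdas and Manole, 2023). Theorem 2 uses the argument of conformal risk control (Angelopoulos et al., 2024). The envelope in Theorem 3 is a union of Katsevich–Ramdas bounds, as in Meah et al. (2024). The construction in Lemma 2 adapts secret-sharing ideas from secure computation (Feige et al., 1994).

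## 3 Refresher on Knockoffs

**Notation.** Let $p\ge2$, $[p]=\{1,\dots,p\}$ and $\mathcal G=\{1/p,\dots,1\}$. Let $\Delta$ be the set of probability measures on $\mathcal G$. For $\mu\in\Delta$ and $v\in[p-1]$, put
$$F_\mu(v)=\mu([0,v/p]),\qquad \bar F_\mu=1-F_\mu,\qquad \langle\mu,h\rangle=\int h\,d\mu .$$
We write $\mu\preceq\mu'$ if $F_\mu\ge F_{\mu'}$. The coordinatewise product is $\odot$.

**Problem setup.** We observe $\mathbf X\in\mathbb R^{n\times p}$ and $\mathbf y\in\mathbb R^n$, with i.i.d. rows. The null set is $\mathcal H_0=\{j:y\perp x_j\mid\mathbf x_{-j}\}$. A post hoc bound at level $\alpha$ is a data-dependent function $V$ such that
$$\mathbb P\big(\forall S\subset[p]:\ |S\cap\mathcal H_0|\le V(S)\big)\ge1-\alpha .$$
Then $V(S)/|S|$ bounds the FDP of any nonempty $S$, however it was chosen.

**Knockoffs.** A Knockoff sampler draws $\tilde{\mathbf x}$ from $\mathbf x$ alone, so that the law of $(\mathbf x,\tilde{\mathbf x})$ is invariant under each swap $x_j\leftrightarrow\tilde x_j$. A Knockoff statistic $\mathbf W(\mathbf X,\tilde{\mathbf X},\mathbf y)\in\mathbb R^p$ responds to that swap by changing the sign of $W_j$ only. These properties imply (Candès et al., 2018, proof of Lemma 3.3)
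$$\boldsymbol\epsilon\odot\mathbf W\overset d=\mathbf W\quad\text{for all }\boldsymbol\epsilon\in\{\pm1\}^p\text{ equal to 1 outside }\mathcal H_0. \tag{1}$$

A *Knockoff experiment* consists of a law for the data, a sampler and a statistic. Its draws $\mathbf W^1,\mathbf W^2,\dots$ come from independent runs of the sampler on the same data. The $\pi$ statistics of Nguyen et al. (2020) are
$$\pi_j^d=\frac{1+|\{l:W^d_l\le-W^d_j\}|}{p}\ \text{ if }W_j^d>0,\qquad \pi_j^d=1\ \text{ otherwise.}$$

**Aggregation schemes.** Let $\mu_j^D=D^{-1}\sum_{d\le D}\delta_{\pi_j^d}$. A scheme is any map $f:\Delta\to[0,\infty]$, and the aggregated statistic is $\bar\pi_j=f(\mu_j^D)$.

This covers every nonnegative symmetric function of $D$ values, by setting $f=\infty$ on measures that are not $D$-point empirical measures. A non-symmetric function can be replaced by its minimum over orderings, which can only increase the JER.

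**Definition 1.** A scheme is *regular* if it is nondecreasing for $\preceq$ and quasi-convex, that is, $f(a\mu+(1-a)\mu')\le\max\{f(\mu),f(\mu')\}$ for $a\in[0,1]$.

The arithmetic, geometric and harmonic means are regular. So is the $\gamma$-quantile $\min\{x:\mu([0,x])\ge\gamma\}$. These are the four kinds of scheme compared by Blain et al.

## 4 Main contribution: optimal JER control for aggregated Knockoffs

### 4.1 Post hoc bounds for aggregated $\pi$ statistics

Fix $K\le p$ and a threshold family $0\le t_1\le\dots\le t_K\le1$.

**Definition 2** (after Blanchard et al., 2020). Let $E_D$ be the event that, for some $k\le K$, at least $k$ nulls satisfy $f(\mu_j^D)<t_k$. Set
$$\mathrm{JER}_D(\mathbf t)=\mathbb P(E_D),\qquad \mathrm{JER}_*(\mathbf t)=\mathbb P\Big(\bigcup_{D\ge1}E_D\Big).$$

The associated post hoc bound is
$$V^{\mathbf t}(S)=\min_{k\le K}\big\{k-1+|\{j\in S:\bar\pi_j\ge t_k\}|\big\}. \tag{2}$$
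Outside $E_D$, it bounds $|S\cap\mathcal H_0|$ for every $S$. On $E_D$, it fails for a set of $k$ nulls below $t_k$. JER control is therefore equivalent to the validity of (2).

KOPI simulates $D$ independent null vectors and aggregates them. Its template consists of the quantile curves of $B'$ such aggregates. It keeps the largest curve whose empirical JER, on $B$ further aggregates, is at most $\alpha$.

**Proposition 1.** Let $p\ge200$, and let $\mathbf X,\tilde{\mathbf X},\mathbf y$ have independent standard Gaussian entries. Use the harmonic mean and
$$W_j=\operatorname{sign}(T_j-\tilde T_j)\max(T_j,\tilde T_j),\qquad T_j=|\mathbf X_j^\top\mathbf y|,\quad\tilde T_j=|\tilde{\mathbf X}_j^\top\mathbf y|.$$
Fix $\alpha\in(0,1/2)$ and $B'\ge8K/\alpha$. For all large $D$ and every $B$, the following holds with probability at least $1/2$ over the simulations: the family calibrated by KOPI has $\mathrm{JER}_D>1/2$.

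The proof is in Appendix A.1. The violation occurs at $k=1$, so KOPI certifies a nonempty set as free of false discoveries although every variable is null.

### 4.2 Joint distribution of repeated draws under the null

Let $\chi_1,\dots,\chi_p$ be independent fair signs. Following Blain et al., put
$$\pi^0_i=\frac{1+|\{l<i:\chi_l=-1\}|}{p}\ \text{ if }\chi_i=1,\qquad\pi^0_i=1\ \text{ otherwise.}$$
Let $\xi^0$ be $\pi^0$ sorted increasingly. For $d\ge1$, let $\xi^d$ be the sorted vector $(\pi^d_j)_{j\in\mathcal H_0}$, padded with ones to length $p$.

**Lemma 1.** Let $\Psi\ge0$ be coordinatewise nonincreasing on sorted vectors of $\mathcal G^p$. If each draw satisfies (1), then
$$\mathbb P\Big(\frac1D\sum_{d=1}^D\Psi(\xi^d)\ge1\Big)\le\mathbb E\Psi(\xi^0).$$
In a Knockoff experiment, the same bound holds for the union of these events over $D$.

*Proof.* Fix a draw and list the nulls by decreasing $|W_j|$, breaking ties by index. Record their signs, using fresh fair signs for zero statistics, and append fresh signs up to length $p$. By (1), this gives independent fair signs $\chi$.

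If the $i$-th null has $W_j>0$, every earlier null with a negative sign has $W_l\le-W_j$, so $\pi_j\ge\pi_i^0$. Otherwise $\pi_j=1\ge\pi^0_i$. Hence $\xi^d\ge\xi^0$ in this coupling, and $\mathbb E\Psi(\xi^d)\le\mathbb E\Psi(\xi^0)$.

Markov's inequality gives the first claim. In a Knockoff experiment the $\Psi(\xi^d)$ are exchangeable, so their running averages form a nonnegative reverse martingale. Doob's maximal inequality gives the second claim. ∎

Lemma 1 uses nothing about the joint law of the draws beyond exchangeability. The next lemma shows that the model-X assumptions provide nothing more.

**Lemma 2 (realization).** Let $(\theta,\mathbf W^*)$ take finitely many values, and let the law of $\mathbf W^*\in\mathbb R^p$ be invariant under all sign changes. For any $n\ge1$, there is a Knockoff experiment such that:

1. $\mathbf X$ and $\mathbf y$ have independent standard Gaussian entries;
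2. some function $\vartheta(\mathbf X)$ has the law of $\theta$;
3. given the data, the draws are i.i.d. with the law of $\mathbf W^*$ given $\theta=\vartheta(\mathbf X)$.

The proof is in Appendix A.2.

### 4.3 The exact worst-case Joint Error Rate

For a sorted vector $x$, let $L_k(x)=k^{-1}\sum_{i\le k}\delta_{x_i}$. Let $C_k=\{\mu\in\Delta:f(\mu)<t_k\}$.

**Definition 3.** A *certificate* for $(f,\mathbf t)$ is a family $h=(h_k)_{k\le K}$ of nonincreasing functions $\mathcal G\to\mathbb R$ such that $\langle\mu,h_k\rangle\ge0$ for all $\mu\in C_k$. Set
$$\Psi_h(x)=\max_{k\le K}\big(1+\langle L_k(x),h_k\rangle\big)_+,\qquad J_f(\mathbf t)=\inf_h\ \mathbb E\Psi_h(\xi^0).$$

**Theorem 1.**

(i) For any scheme $f$ and any $D$ draws that each satisfy (1), however dependent, $\mathrm{JER}_D(\mathbf t)\le J_f(\mathbf t)$. In a Knockoff experiment, $\mathrm{JER}_*(\mathbf t)\le J_f(\mathbf t)$.

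(ii) If $f$ is regular, there is a constant $C=C(p,f,\mathbf t)$ such that, for all $D\ge2$,
$$J_f(\mathbf t)-C\sqrt{\frac{\log D}{D}}\ \le\ \sup_{\text{Knockoff experiments}}\mathrm{JER}_D(\mathbf t)\ \le\ J_f(\mathbf t).$$
In particular, $\mathbf t$ controls the JER at level $\alpha$ in every experiment and for every $D$ if and only if $J_f(\mathbf t)\le\alpha$.

*Proof of (i).* Let $h$ be a certificate. On $E_D$, there are $k\le K$ and a set $A$ of $k$ nulls with $\mu_j^D\in C_k$ for all $j\in A$. Since $h_k$ is nonincreasing,
$$0\le\frac1k\sum_{j\in A}\langle\mu^D_j,h_k\rangle=\frac1D\sum_{d=1}^D\frac1k\sum_{j\in A}h_k(\pi_j^d)\le\frac1D\sum_{d=1}^D\langle L_k(\xi^d),h_k\rangle .$$
Thus $D^{-1}\sum_d\Psi_h(\xi^d)\ge1$. Apply Lemma 1 and take the infimum over $h$. ∎

*Proof of (ii).* We use duality to find the sign patterns that produce a violation at each rank $k$. We then build an experiment whose data select among these patterns.

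*Step 1: duality.* Let $\mathcal Z$ be the polytope of families of functions $z_k(\chi)\ge0$ with $\sum_{k\le K}z_k\le1$. Put
$$\Lambda(z,h)=\sum_k\mathbb E\big[z_k(\chi)\big(1+\langle L_k(\xi^0),h_k\rangle\big)\big].$$
Then $\max_z\Lambda(z,h)=\mathbb E\Psi_h(\xi^0)$. The function $\Lambda$ is affine in each finite-dimensional argument, $\mathcal Z$ is compact and convex, and the certificates form a convex cone. By the minimax theorem (Sion, 1958), some $z\in\mathcal Z$ satisfies $\inf_h\Lambda(z,h)=J_f(\mathbf t)\ge0$.

A linear form that is bounded below on a cone is nonnegative there, with infimum zero. Hence $\sum_k\mathbb Ez_k=J_f(\mathbf t)$. Call $k$ *active* if $\mathbb Ez_k>0$, and for such $k$ put $\rho_k=\mathbb E[z_kL_k(\xi^0)]/\mathbb Ez_k\in\Delta$. Taking certificates with a single nonzero component gives
$$\langle\rho_k,g\rangle\ge0\quad\text{for every nonincreasing $g$ such that }\langle\mu,g\rangle\ge0\text{ on }C_k. \tag{3}$$

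*Step 2: separation.* Let $k$ be active. The set $C_k$ is nonempty, since otherwise $g=-1$ contradicts (3). It is convex by quasi-convexity. So
$$\mathcal T=\{\tau\in\mathbb R^{p-1}:\tau\le\bar F_\mu\text{ for some }\mu\in C_k\}$$
is nonempty and convex.

Suppose that $\bar F_{\rho_k}$ is outside the closure of $\mathcal T$. Then there are $a\in\mathbb R^{p-1}$ and $c\in\mathbb R$ with $a\cdot\tau\le c<a\cdot\bar F_{\rho_k}$ for all $\tau\in\mathcal T$. Since $\mathcal T$ is closed downwards, $a\ge0$. The function $g(x)=c-\sum_va_v1\{x>v/p\}$ then contradicts (3).

So $\bar F_{\rho_k}$ is in the closure of $\mathcal T$. For each $\eta\in(0,1)$, some $\mu\in C_k$ therefore has $\bar F_\mu\ge(1-\eta/2)\bar F_{\rho_k}$, the inequality being trivial where $\bar F_{\rho_k}$ vanishes. Since $f$ is monotone,
$$\bar F_{\mu'}\le(1-\eta/2)\bar F_{\rho_k}\quad\Longrightarrow\quad\mu'\in C_k. \tag{4}$$

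*Step 3: adding slack.* Fix $\varepsilon\in(0,1)$ and let $\eta=\varepsilon2^{-p}/K$. For active $k$, set
$$z_k'=(1-\varepsilon)z_k+\frac\varepsilon K1\{\chi_1=\dots=\chi_p=1\},$$
and set $z'_k=0$ otherwise. Then $z'\in\mathcal Z$. The corresponding measure $\rho'_k$ is a mixture of $\rho_k$ and $\delta_{1/p}$, with weight at least $\eta$ on the latter. So $\bar F_{\rho'_k}\le(1-\eta)\bar F_{\rho_k}$.

Let $c_0$ be the smallest positive value among the $\bar F_{\rho_k}(v)$, or 1 if there is none. Consider the empirical measure of $D$ independent samples from $\rho_k'$. Its tail vanishes almost surely wherever $\bar F_{\rho_k}$ does. By (4) and Hoeffding's inequality at the other coordinates, it lies outside $C_k$ with probability at most $p\exp(-D\eta^2c_0^2/2)$.

*Step 4: the experiment.* Given $\chi$, draw $\kappa=k$ with probability $z'_k(\chi)$, and $\kappa=0$ with the remaining probability. Let $I$ index the $\kappa$ smallest entries of $\pi^0$, with ties broken by index. For an independent uniform permutation $\sigma$ of $[p]$, set
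$$W^*_{\sigma(i)}=(p+1-i)\chi_i,\qquad\theta=\sigma(I).$$
The law of $\mathbf W^*$ is invariant under sign changes, and its $\pi$ statistic at $\sigma(i)$ is $\pi_i^0$.

Given $\chi$ and $\kappa=k$, the set $\theta$ is uniform among $k$-subsets. Given also $\theta=A$, the index $\sigma^{-1}(j)$ is uniform on $I$ for each $j\in A$. Therefore, given $\theta=A$ with $|A|=k\ge1$, the $\pi$ statistic of each $j\in A$ has law $\rho_k'$.

Realize $(\theta,\mathbf W^*)$ by Lemma 2. All variables are null, and $E_D$ occurs whenever $|\vartheta|=k\ge1$ and $\mu_j^D\in C_k$ for all $j\in\vartheta$. Since $\mathbb P(|\vartheta|\ge1)=\sum_k\mathbb Ez'_k$, Step 3 gives
$$\mathrm{JER}_D(\mathbf t)\ge(1-\varepsilon)J_f(\mathbf t)-Kp\exp(-D\eta^2c_0^2/2).$$
Take $\varepsilon$ to be a large multiple of $\sqrt{\log D/D}$. If this is at least 1, the claim is trivial, because $h=0$ shows that $J_f\le1$. ∎

For the usual schemes, $C_k$ is a half-space defined by a nonincreasing function $g_k$.

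| Scheme | $g_k(x)$ | $C_k$ |
|---|---|---|
| Arithmetic mean | $t_k-x$ | $\langle\mu,g_k\rangle>0$ |
| Geometric mean | $\log(t_k/x)$ | $\langle\mu,g_k\rangle>0$ |
| Harmonic mean | $1/x-1/t_k$ | $\langle\mu,g_k\rangle>0$ |
| $\gamma$-quantile | $1\{x<t_k\}-\gamma$ | $\langle\mu,g_k\rangle\ge0$ |

Indices with $t_k\le1/p$ have empty $C_k$ and can be dropped by taking $h_k=-1$.

**Corollary 1.** For these schemes, $J_f$ is the value of a convex program in at most $K$ variables:
$$J_f(\mathbf t)=\inf_{\lambda\ge0}\ \mathbb E\max_{k:\,t_k>1/p}\Big(1+\frac{\lambda_k}k\sum_{i\le k}g_k(\xi_i^0)\Big)_+ . \tag{5}$$

*Proof.* The functions $\lambda_kg_k$ form a certificate. Conversely, let $h$ be a certificate and let $t_k>1/p$. The closure of $C_k$ is $\{\mu\in\Delta:\langle\mu,g_k\rangle\ge0\}$, so the minimum of $\langle\mu,h_k\rangle$ over this set is nonnegative. Linear programming duality gives $\lambda_k\ge0$ with $h_k\ge\lambda_kg_k$ pointwise. Finally, $\Psi_h$ is nondecreasing in $h$. ∎

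### 4.4 Joint Error Rate control via calibration

Fix threshold families $\mathbf t^1,\dots,\mathbf t^{B'}$, with certificates whose functions satisfy $\Psi_1\le\dots\le\Psi_{B'}$. For the schemes above, take any increasing template and use $h_k=\lambda_kg_k$ with one fixed $\lambda$. The template and $\lambda$ may be tuned on a separate simulation. Add the family $\mathbf t^0=0$, with $\Psi_0=0$.

Simulate independent copies $\xi^{0,1},\dots,\xi^{0,B}$ of $\xi^0$, and put
$$\hat s=\max\Big\{s:\ \Psi_s(1/p,\dots,1/p)+\sum_{b=1}^B\Psi_s(\xi^{0,b})\le\alpha(B+1)\Big\}.$$

**Theorem 2.** For any scheme and every $B\ge1$, $\mathbb E\,\mathrm{JER}_D(\mathbf t^{\hat s})\le\alpha$, where the expectation is over the simulation. In a Knockoff experiment, the same holds for $\mathrm{JER}_*$.

*Proof.* Add one more independent copy $\xi^{0,0}$. Let $s'$ be the largest $s$ with $\sum_{b=0}^B\Psi_s(\xi^{0,b})\le\alpha(B+1)$. Each $\Psi_s$ is maximal at $(1/p,\dots,1/p)$, so $\hat s\le s'$. The index $s'$ is symmetric in the $B+1$ copies. By Theorem 1(i),
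$$\mathbb E\,\mathrm{JER}_D(\mathbf t^{\hat s})\le\mathbb E\Psi_{\hat s}(\xi^{0,0})\le\mathbb E\Psi_{s'}(\xi^{0,0})=\mathbb E\Big[\frac1{B+1}\sum_{b=0}^B\Psi_{s'}(\xi^{0,b})\Big]\le\alpha .$$
The same chain applies to $\mathrm{JER}_*$. ∎

Thus (2) has coverage at least $1-\alpha$, with no remainder. Only $B$ null vectors are simulated, whatever the value of $D$.

### 4.5 FDP control for all regular schemes at once

Let $\psi(\lambda)=-\log(2-e^\lambda)$, and define the envelope
$$\beta(v)=\inf_{i\in\{1,2,\dots\}}2^i\Big[\log\frac{e\,i(i+1)}\alpha+v\,\psi(2^{-i})\Big].$$
For $k\ge1$, define $\nu_k\in\Delta$ by $F_{\nu_k}(v)=\min\{1,\beta(v)/k\}$. Let $V^*_D(S)$ be the integer part of the value of the linear program
$$\max\Big\{\sum_{j\in S}a_j:\ a\in[0,1]^S,\ \ \sum_{j\in S}a_jF_{\mu_j^D}(v)\le\beta(v)\ \text{ for all }v\in[p-1]\Big\}.$$

**Theorem 3.**

(i) If each draw satisfies (1), then $V_D^*$ is a post hoc bound at level $\alpha$. In a Knockoff experiment, it is valid simultaneously over all $D$.

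(ii) For every regular $f$, every $k\ge1$ and every $S$,
$$V^*_D(S)\le k-1+|\{j\in S:f(\mu_j^D)\ge f(\nu_k)\}|.$$
Hence the thresholds $t_k=f(\nu_k)$ are valid even if $f$ is chosen after seeing the draws.

(iii) Let $\alpha<1/2$ and $K\le p/3$. If $f$ is regular and $J_f(\mathbf t)\le\alpha$, then $t_k\le f(\nu_{17k})$ for all $k\le K$. Consequently,
$$V_D^*(S)\le\min_{k\le K}\big\{17k-1+|\{j\in S:\bar\pi_j\ge t_k\}|\big\}.$$

The proof is in Appendix A.3.

To see what pooling gains, suppose that each $j\in S$ has $\pi_j^d\le v/p$ in at least a fraction $\gamma$ of the draws, for some $v<p$. Then $V_D^*(S)\le\beta(v)/\gamma$, however large $S$ is. In contrast, a single-draw bound of the form (2) counts every variable with $W_j\le0$ as possibly false. If these make up a fixed fraction of $S$ in each draw, a vote among such bounds stays of order $|S|$.

## 5 Examples

### 5.1 Optimal thresholds for the usual schemes

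**Theorem 4.** Fix $\alpha,\gamma\in(0,1)$, and let $k\to\infty$ with $p\ge3k$. Define $\tau_k$ as follows.

| Scheme | Arithmetic | Geometric | Harmonic | $\gamma$-quantile |
|---|---|---|---|---|
| $\tau_k$ | $\dfrac k{2p}$ | $\dfrac k{ep}$ | $\dfrac k{p\log k}$ | $\dfrac{\gamma k}p$ |

The valid thresholds of Theorem 3 satisfy $f(\nu_k)\ge(1-o(1))\tau_k$. Conversely, every family of length at least $k$ with $J_f(\mathbf t)<1$ satisfies $t_k\le(1+o(1))\tau_k$.

The proof is in Appendix A.4. At first order, choosing among these schemes post hoc therefore costs nothing.

The harmonic mean is the default in KOPI. Its logarithmic factor is also needed with the ordinary Gaussian sampler.

**Proposition 2.** Let $n\ge2$, and let $\mathbf X,\tilde{\mathbf X},\mathbf y$ have independent standard Gaussian entries. Fix $\varepsilon>0$, and let $k\to\infty$ with $k/p\to0$. There are Knockoff statistics for which harmonic aggregation with $t_k\ge(1+3\varepsilon)k/(p\log k)$ has $\liminf_D\mathrm{JER}_D(\mathbf t)\to1$.

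The proof is in Appendix A.5.

### 5.2 Selection frequencies

Select the variables with $\pi_j^d\le v/p$ in at least a fraction $\gamma$ of the draws, where $v<p$. Up to the handling of ties, this is the procedure of Ren, Wei and Candès (2023). Let $N_v=|\{i:\pi_i^0\le v/p\}|$.

Apply (5) to the $\gamma$-quantile, with $K=k$, $t_k=(v+1)/p$ and all other thresholds zero. The worst-case $k$-FWER over experiments and $D$ is exactly
$$\inf_{\lambda\ge0}\mathbb E\big(1+\lambda(\min(N_v,k)-\gamma k)\big)_+ .$$
Their assumption-free bound, optimized over its convex function, is the same expression with an untruncated negative binomial variable in place of $\min(N_v,k)$. For $v=1$, $\gamma=0.9$ and $k=5\le p$, their bound is $1/12$ and the exact value is $1/16$.

## 6 Discussion

Theorem 1 determines which threshold families are valid for regular aggregation under the model-X assumptions alone. These families can be smaller than those of KOPI, and Proposition 1 shows that some reduction is necessary.

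The optimality statements concern the worst case over experiments and over $D$. For a small fixed $D$, or for a specified sampler and statistic, larger thresholds may be valid. For schemes that are not regular, we prove validity only. The constants in $\beta$ are not optimized, so Theorem 2 is the natural choice for small $K$. We have not compared empirical power.

## A Proofs

### A.1 Proof of Proposition 1

*The real draws.* Given $\mathbf y$, the $T_j$ and $\tilde T_j$ are i.i.d. with a continuous survival function $G$. Let $j^*$ maximize $T_j$. Then $u=G(T_{j^*})$ is the minimum of $p$ independent uniform variables, so
$$\mathbb P(u\le0.7/p)\ge1-e^{-0.7}>0.503 .$$

Given the data, $W_{j^*}=T_{j^*}$ with probability $1-u$. Independently, the number of $l\ne j^*$ with $W_l\le-T_{j^*}$ is $Z\sim\mathrm{Bin}(p-1,u)$. Therefore
$$\mathbb E[1/\pi_{j^*}\mid\mathbf X,\mathbf y]\ge(1-u)\,\mathbb E\frac p{1+Z}=(1-u)\frac{1-(1-u)^p}u .$$
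The right side decreases in $u$. For $u\le0.7/p$ and $p\ge200$, it is at least
$$0.9965\,\frac{1-e^{-0.7}}{0.7}\,p>0.716\,p>\frac p{1.4}.$$
By the conditional law of large numbers and Fatou's lemma, $\mathbb P(\min_j\bar\pi_j<1.4/p)>1/2$ for all large $D$.

*The simulated draws.* Whether the $D$ null vectors are sorted before aggregation or not, the smallest aggregated value is at least the harmonic mean of $D$ independent copies of $\xi_1^0$. Moreover,
$$\mathbb E[1/\xi^0_1]=p\sum_{v\le p}\frac{2^{-v}}v+2^{-p}\le p\log2+2^{-p}<\frac p{1.4}.$$
So for large $D$, with probability at least $3/4$, all $B'$ template samples have their first coordinate above $1.4/p$. All quantile curves then do too.

In each coordinate, the lowest quantile curve is at most the second smallest template value. By exchangeability, its expected empirical JER is at most $2K/(B'+1)\le\alpha/4$. By Markov's inequality, calibration accepts some curve with probability at least $3/4$, for every $B$.

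With probability at least $1/2$, the calibrated family thus has $t_1>1.4/p$. Its true JER then exceeds $1/2$. ∎

### A.2 Proof of Lemma 2

Let $\mathbb T=\mathbb R/\mathbb Z$. Refine $\theta$ to a uniform variable $\omega$ on $\mathbb T$, so that $\theta=g(\omega)$ and $\mathbf W^*\perp\omega\mid\theta$. Fix an injection $\iota$ from the support of $\mathbf W^*$ into $\mathbb T$.

To *split* an element of $\mathbb T$ into $m$ shares, draw $m-1$ fresh uniform variables and choose the last share so that the shares sum to that element. Any proper subset of the shares is i.i.d. uniform and independent of the element.

*Construction.*

1. Draw $\mathbf A$ with the law of $\mathbf W^*$.
2. For each $u\in\{\pm1\}^p$, independently given $\mathbf A$, draw $\omega_u$ from the law of $\omega$ given $\mathbf W^*=u\odot\mathbf A$.
3. Split each $\omega_u$ into shares $s_{1,u},\dots,s_{p,u}$. For each $j$, split $\iota(\mathbf A)$ afresh into two shares $r_{j,1},r_{j,-1}$.
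4. For $c=\pm1$, form the label $\ell_j(c)=\big(c,\ r_{j,c},\ (s_{j,u})_{u:\,u_j=c}\big)$, an element of $\mathcal L=\{\pm1\}\times\mathbb T^{1+2^{p-1}}$.
5. Draw an independent uniform $U\in\{\pm1\}^p$. Set $x_j=\ell_j(U_j)$ and $\tilde x_j=\ell_j(-U_j)$.

Sign invariance of $\mathbf W^*$ ensures that step 2 is well defined, and that for each fixed $u$,
$$(\omega_u,\ u\odot\mathbf A)\overset d=(\omega,\ \mathbf W^*). \tag{6}$$

*Swap invariance.* Swapping $x_j$ and $\tilde x_j$ amounts to changing the sign of $U_j$. This preserves the joint law.

*The statistic.* Write $c(\cdot)$ and $r(\cdot)$ for the first two entries of a label. Extend $\iota^{-1}$ by zero outside the range of $\iota$, and define
$$W_j=\tfrac12\big(c(x_j)-c(\tilde x_j)\big)\,\big[\iota^{-1}\big(r(x_j)+r(\tilde x_j)\big)\big]_j .$$
This is an antisymmetric function of $(x_j,\tilde x_j)$ alone, so it is a Knockoff statistic. In the construction, $\mathbf W=U\odot\mathbf A$.

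*The conditional law.* Condition on $U=u$. Then $\mathbf x$ contains all $p$ shares of $\omega_u$. From every other splitting it contains only a proper subset of the shares. These other entries are i.i.d. uniform, and jointly independent of $\mathbf A$ and the shares of $\omega_u$.

By (6), $\omega_u$ is uniform, so its shares are i.i.d. uniform too. Since $U$ is uniform, $\mathbf x$ is uniform on $\mathcal L^p$.

The shares of $\omega_u$ depend on $\mathbf A$ only through $\omega_u$. By (6), the law of $\mathbf W$ given $\mathbf x$ is therefore that of $\mathbf W^*$ given $\theta=\vartheta$, where $\vartheta=g(\sum_js_{j,U})$. This $\vartheta$ is a function of $\mathbf x$ and has the law of $\theta$.

*Gaussian covariates.* Any two atomless standard Borel probability spaces are related by a measure-preserving Borel isomorphism (Kechris, 1995, Theorem 17.41). Apply one from $\mathcal L$ to $(\mathbb R,\mathcal N(0,1))$ to every $x_j$ and $\tilde x_j$.

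Use the conditional law of $\tilde{\mathbf x}$ given $\mathbf x$ as the sampler, row by row. Compute $\mathbf W$ from the first row, and take $\mathbf y$ standard Gaussian and independent of $\mathbf X$. ∎

### A.3 Proof of Theorem 3

For a sorted vector $x$ and $v\in[p-1]$, let $n_v(x)=|\{l:x_l\le v/p\}|$.

*(i)* Extend $\chi$ to an infinite sequence. Then $n_v(\xi^0)\le G_1+\dots+G_v$, where $G_l$ counts the plus signs between the $(l-1)$-th and $l$-th minus signs. The $G_l$ are i.i.d., with $\mathbb Ee^{\lambda G_l}=e^{\psi(\lambda)}$ for $\lambda<\log2$. So $\exp(\lambda\sum_{l\le v}G_l-v\psi(\lambda))$ is a martingale with mean one. Put
$$\Gamma(x)=\sup_{i\ge1}\max_{v<p}\big\{2^{-i}n_v(x)-v\psi(2^{-i})-\log(i(i+1))\big\}.$$
Doob's maximal inequality and a union bound over $i$ give $\mathbb P(\Gamma(\xi^0)>s)\le e^{-s}$. Hence the nonincreasing function $\Psi=(\Gamma-\log(1/\alpha))_+$ satisfies $\mathbb E\Psi(\xi^0)\le\alpha$.

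We have $\sum_{j\in\mathcal H_0}F_{\mu_j^D}(v)=D^{-1}\sum_dn_v(\xi^d)$. If this exceeds $\beta(v)$ for some $v$, then $D^{-1}\sum_d\Gamma(\xi^d)>1+\log(1/\alpha)$, and so $D^{-1}\sum_d\Psi(\xi^d)>1$. By Lemma 1, this has probability at most $\alpha$, jointly over $D$ in a Knockoff experiment. Outside this event, the indicator of $S\cap\mathcal H_0$ is feasible for every $S$.

*(ii)* Let $R=\{j\in S:f(\mu_j^D)<f(\nu_k)\}$, and let $a$ be feasible. Suppose that $\sum_Ra_j\ge k$. The constraints show that the mixture $\mu=\sum_Ra_j\mu_j^D/\sum_Ra_j$ satisfies $\nu_k\preceq\mu$. Regularity then gives the contradiction
$$f(\nu_k)\le f(\mu)\le\max_{j\in R}f(\mu_j^D)<f(\nu_k).$$
Thus $\sum_Sa_j<k+|S\setminus R|$. Take the integer part at an optimal $a$.

*(iii)* Let $E$ be an event of positive probability determined by $\chi$, and let $\rho=\mathbb E[L_k(\xi^0)\mid E]$. If $f(\rho)<t_k$, every certificate satisfies
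$$\mathbb E\Psi_h(\xi^0)\ge\mathbb P(E)\big(1+\langle\rho,h_k\rangle\big)\ge\mathbb P(E).$$
Therefore
$$\mathbb P(E)>J_f(\mathbf t)\quad\Longrightarrow\quad t_k\le f(\rho). \tag{7}$$
It suffices to find $E$ with $\mathbb P(E)>\alpha$ and $\rho\preceq\nu_{17k}$.

Let $m=\lceil\log_2(1/\alpha)\rceil-2\ge0$, so that $2^{-m-1}>\alpha$. If $m\ge k$, let $E$ be the event that the first $k$ signs are positive. Then $\rho=\delta_{1/p}$, and we are done.

If $m<k$, let $E$ be the event that the first $m$ signs are positive and that at least $k$ of the next $2k-1$ are positive. This uses at most $3k\le p$ signs, and $\mathbb P(E)=2^{-m-1}$. We have
$$kF_\rho(v)=\mathbb E\big[\min(n_v(\xi^0),k)\mid E\big],$$
which equals $k$ when $v\ge k$.

Now let $v<k$. On $E$ we always have $n_v(\xi^0)\ge m$. We also have $n_v(\xi^0)\ge v$ if at least $v$ of the $2v-1$ signs after the first $m$ are positive. Increasing events of independent signs are positively correlated (Harris's inequality), so this has conditional probability at least $1/2$. Hence
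$$kF_\rho(v)\ge\frac{m+\max(m,v)}2\ge\frac{m+v}2 .$$
Taking $i=1$ in the definition of $\beta$, and using $\psi(1/2)<1.05$, gives
$$\beta(v)\le2\big[1+(m+3)\log2+1.05\,v\big]\le8.5\,(m+v).$$
So $F_\rho(v)\ge\beta(v)/(17k)$, and $\rho\preceq\nu_{17k}$. The last assertion follows from (ii). ∎

### A.4 Proof of Theorem 4

The four schemes are positively homogeneous and monotone as functionals of laws on $(0,\infty)$.

*Lower bound.* Fix $\varepsilon>0$. Since $\psi(\lambda)/\lambda\to1$ as $\lambda\to0$, there is $c=c(\varepsilon,\alpha)>0$ with $\beta(v)\le(1+\varepsilon)v+c$ for all $v$. So $\nu_k$ stochastically dominates the law of $Y/p$, where
$$Y=\max\Big\{1,\frac{kU-c}{1+\varepsilon}\Big\},\qquad U\sim\mathrm{Unif}[0,1].$$
By direct integration, the arithmetic mean, geometric mean, harmonic mean and $\gamma$-quantile of $(1+\varepsilon)Y$ are asymptotic to $k/2$, $k/e$, $k/\log k$ and $\gamma k$. Let $\varepsilon\to0$.

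*Upper bound.* Apply (7) with $E$ the whole space. This gives $t_k\le f(\rho)$, where $\rho$ is the law of $\xi^0_I$ and $I$ is independent and uniform on $[k]$.

In an infinite sign sequence, let $R_i$ be one plus the number of minus signs before the $i$-th plus sign. It has mean $i+1$ and variance $2i$. We have $p\xi_i^0=R_i$ for all $i\le k$, unless fewer than $k$ of the first $p$ signs are positive. Since $k\le p/3$, Hoeffding's inequality bounds the probability of this exception by $e^{-p/18}$. As $pe^{-p/18}<7$,
$$\mathbb E|p\xi_i^0-i|\le\sqrt{2i}+8,\qquad\mathbb E[p\xi^0_i]\le i+8\qquad(i\le k).$$

Thus $Y'=p\xi_I^0/k$ converges to $\mathrm{Unif}[0,1]$ in Wasserstein-1 distance. This settles the arithmetic mean and the quantile.

For the geometric mean, $\limsup\mathbb E\log Y'\le\int_0^1\log(u+\delta)\,du$ for every $\delta>0$, because $\log(\cdot+\delta)$ is Lipschitz. The right side tends to $-1$ as $\delta\to0$.

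For the harmonic mean, Jensen's inequality gives
$$\mathbb E\frac1{p\xi^0_I}\ge\frac1k\sum_{i\le k}\frac1{i+8}=\frac{\log k-O(1)}k .\qquad∎$$

### A.5 Proof of Proposition 2

Map the entries of $\mathbf X$ and $\tilde{\mathbf X}$ to uniform variables $U_{ij}$ and $\tilde U_{ij}$ by the normal distribution function. With $u=(1+\varepsilon)k/p$, set
$$W_j=\big(1\{U_{1j}\le u\}-1\{\tilde U_{1j}\le u\}\big)\cdot\big((U_{2j}+\tilde U_{2j})\bmod1\big).$$
This is a Knockoff statistic. Given the data, the second factors are i.i.d. uniform and independent of the first factors.

With probability tending to one, at least $k$ indices have $U_{1j}\le u$. Condition on the data and fix such an index $j$. Then $W_j>0$ with probability $1-u$. Independently of this event, the number $M$ of negative statistics is stochastically dominated by $\mathrm{Bin}(p,u)$. So $M\le(1+2\varepsilon)k$ with probability tending to one, uniformly in the data.

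Given $M$ and $W_j>0$, the variable $p\pi_j$ is uniform on $[M+1]$. Since $m^{-1}\sum_{i\le m}1/i$ decreases in $m$, for large $k$ we get
$$\mathbb E[1/\pi_j\mid\mathbf X,\mathbf y]\ge(1-o(1))\frac{p\log k}{(1+2\varepsilon)k}>\frac1{t_k}.$$
By the conditional law of large numbers, all these nulls have $\bar\pi_j<t_k$ for all large $D$. Fatou's lemma concludes the proof. ∎
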